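# Greedy Occam: Generalization of heterogeneous models without Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Brilliantov, Souza and Garg derive margin bounds for neural networks, graph neural networks (GNNs), persistence layers and their compositions from one general recipe. Its proof combines the PAC-Bayes theorem, a derandomization lemma, a random matrix inequality and a grid of Gaussian priors. We give a one-page proof whose only imported result is Hoeffding's inequality. Subtracting rank-one matrices from the weights, with a constant step size, replaces any model by a short word over a fixed finite alphabet. A single union bound over words finishes the argument. Under the original hypotheses, we obtain explicit constants, reduce the width factor from $h\ln(nh)$ to $h+\ln n$, and remove the logarithm of the sample size.

## 1 Introduction

Many generalization bounds for deep models have two parts. The first depends on the architecture and shows that small changes to the weights barely move the output. The second turns this stability into a bound on the test error [9, 12]. Brilliantov, Souza and Garg [4] carried out the second part in general. Their main result [4, Lemma 2] gives a margin bound for every model meeting four conditions, and their bounds for specific architectures follow by checking those conditions.

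Their proof adds Gaussian noise to the weights. One must then control the spectral norm of the noise, apply a PAC-Bayes theorem, and return from a randomized classifier to a deterministic one. The right variance depends on the learned weights, so it must also be approximated on a grid.

The noise can be dispensed with, because the stability hypothesis covers *every* perturbation of small spectral norm. We choose one that leaves weights with a short description. While some layer has large spectral norm, it correlates with one of finitely many rank-one matrices, and a step in that direction lowers the squared Euclidean norm by a fixed amount. The process therefore stops quickly, and the list of steps is the description.

Table 1: Results of this paper.

| Result | Statement | Proof |
| --- | --- | --- |
| Margin bound under the hypotheses of [4, Lemma 2] | Thm. 1 | App. A |
| Greedy approximation of the weights | Lm. 2 | App. A |
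| The bound in its published form | Cor. 1 | App. B |
| Necessity of the provisos in Corollary 1 | Prop. 1 | App. B |

**Our contributions** (Table 1) are an elementary, self-contained proof of the recipe and a slightly sharper bound. We also determine how the constant hidden in the published formula must depend on the margin.

## 2 Preliminaries

**Notation.** Parameters are tuples $\mathbf w=(W_1,\dots,W_n)$ in $\mathcal W=\prod_{i=1}^n\mathbb R^{p_i\times q_i}$, where all $p_i,q_i\le h$. For a matrix, $\|\cdot\|_2$ is the spectral norm. We equip $\mathcal W$ with the entrywise inner product and write
$$\|\mathbf w\|_2^2=\sum_i\|W_i\|_F^2,\qquad \|\mathbf w\|_{\rm op}=\max_i\|W_i\|_2 .$$
A model assigns a measurable map $f_{\mathbf w}:\mathcal X\to\mathbb R^K$, with $K\ge2$, to each $\mathbf w\in\mathcal W$. The sample $\mathcal S$ consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,K\}$.

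**Margins.** The margin of $f$ at $(x,y)$ is $f(x)_y-\max_{y'\ne y}f(x)_{y'}$. We write $L_{\mathcal D,\gamma}(f)$ for the probability under $\mathcal D$ that the margin is at most $\gamma$, and $\hat L_{\mathcal S,\gamma}(f)$ for the corresponding fraction of $\mathcal S$.

**Concentration.** The following is the only result we use without proof.

**Lemma 1** (Hoeffding [8]). *Let $Z_1,\dots,Z_m$ be i.i.d. with values in $[0,1]$, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$,*
$$\mathbb E Z_1\le\frac1m\sum_{i=1}^m Z_i+\sqrt{\frac{\ln(1/\delta')}{2m}}.$$

## 3 Greedy Occam

We first state the main result, and then the approximation lemma behind it. Conditions (1)–(4) are Equations 6–9 of [4].

---

**Margin bound for heterogeneous models**

**Theorem 1.** *Fix $C_1,C_2>0$ and $\eta_1,\dots,\eta_n\in(0,1]$. Call $\mathbf w$ admissible, with numbers $T,S_1,\dots,S_n>0$ that may depend on $\mathbf w$, if*

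$$\sup_x\|f_{\mathbf w}(x)\|_2\le C_1T, \tag{1}$$

$$\sup_x\|f_{\mathbf w+\mathbf u}(x)-f_{\mathbf w}(x)\|_2\le C_2T\sum_{i=1}^n\frac{\|U_i\|_2}{S_i}\quad\text{for all }\mathbf u=(U_i)_i\text{ with }\|U_i\|_2\le\eta_iS_i, \tag{2}$$

$$\frac1n\sum_{i=1}^n\frac1{S_i}\ge T^{-1/n}, \tag{3}$$

$$\bar\eta:=\min_i\eta_i\le\frac{C_1}{2C_2}. \tag{4}$$

*Let $\gamma>0$ and $\delta\in(0,1)$, and put*
$$\beta=T\sum_{i=1}^n\frac1{S_i},\qquad H=h\ln 9+\ln(2n),\qquad M=\max\Big\{1,\frac{\gamma}{C_1}\Big\}.$$
*With probability at least $1-\delta$ over $\mathcal S$, all admissible $\mathbf w$ simultaneously satisfy*

$$L_{\mathcal D,0}(f_{\mathbf w})\le\hat L_{\mathcal S,\gamma}(f_{\mathbf w})+\sqrt{\frac{128\,(1+H\|\mathbf w\|_2^2)\,C_1^2\beta^2}{\bar\eta^2\gamma^2m}+\frac{\ln(M/\delta)}{2m}}. \tag{5}$$

---

**Lemma 2** (Greedy approximation). *There is a set $\mathcal A\subset\mathcal W$ of at most $n9^h$ elements, called atoms, with the following property. For every $\mathbf w\in\mathcal W$ and $s>0$ there are atoms $\mathbf a_1,\dots,\mathbf a_k$, not necessarily distinct, such that*
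$$0\le k\le\frac{\|\mathbf w\|_2^2}{s^2}\qquad\text{and}\qquad\|\mathbf w-s(\mathbf a_1+\dots+\mathbf a_k)\|_{\rm op}\le4s .$$

*Proof sketch of Theorem 1.* Apply Hoeffding's inequality to every model with weights $s(\mathbf a_1+\dots+\mathbf a_k)$, where $s$ ranges over $M/4,M/8,\dots$. In the union bound, each atom adds $H$ to the logarithmic term and each halving of $s$ adds $\ln 2$. Unless the claim is trivial, perturbations of size $\rho=\bar\eta\gamma/(2C_1\beta)$ move the output of $f_{\mathbf w}$ by at most $\gamma/4$. Lemma 2 with $s\approx\rho/4$ finds one of the listed models within that distance, and its bound passes to $f_{\mathbf w}$. Appendix A proves both the lemma and the theorem in full. □

**Discussion.** The argument is short because the atoms depend on neither the weights nor the accuracy, and all of them carry the same coefficient. There are no coefficients to round. The error made by choosing a crude atom needs no separate estimate, since it stays in the residual and later steps reduce it. The word length adapts to $\|\mathbf w\|_2$, and the greedy rule decides how many atoms each layer receives, so no grid of layer norms is needed. Table 2 compares the ingredients with those of earlier approaches.

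Table 2: Ingredients of three approaches. The works in the middle column concern neural networks and do not state the general recipe.

| | PAC-Bayes [4, 12] | Low-rank compression [1, 19] | This paper |
| --- | --- | --- | --- |
| Surrogate for $\mathbf w$ | truncated Gaussian | low-rank factorization, both factors discretized | sum of atoms |
| Probability | PAC-Bayes theorem, derandomization, matrix tail bound | concentration over a cover | Hoeffding |
| Discretization | grid of variances, cut off at both ends | precision tuned to dimensions and accuracy | fixed atoms, dyadic step |
| Width factor | $h\ln(nh)$ | $h$ times logarithmic factors | $h+\ln n$ |

## 4 Recovering Compositional PAC-Bayes

The conclusion of [4, Lemma 2] reads $L_{\mathcal D,0}(f_{\mathbf w})\le\hat L_{\mathcal S,\gamma}(f_{\mathbf w})+\mathcal O(\mathcal B_\gamma)$, where
$$\mathcal B_\gamma=\sqrt{\frac{\max\{1,\|\mathbf w\|_2^2\}\,\beta^2\,h\ln(nh)\,C_1^2\bar\eta^{-2}+\ln\max\big\{\frac m\delta,\frac m{\delta C_1}\big\}}{\gamma^2m}} .$$
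It follows from Theorem 1 by comparing terms.

**Corollary 1** (Published form). *In the setting of Theorem 1, suppose $nh\ge2$. With probability at least $1-\delta$, all admissible $\mathbf w$ satisfy*
$$L_{\mathcal D,0}(f_{\mathbf w})\le\hat L_{\mathcal S,\gamma}(f_{\mathbf w})+30\max\{1,\gamma\}\,\mathcal B_\gamma .$$

The constant is thus absolute for $\gamma\le1$. The factor $\max\{1,\gamma\}$ and the condition $nh\ge2$ are forced by the published formula, which divides the confidence term by $\gamma^2$ and loses its complexity term when $nh=1$. No proof can avoid them.

**Proposition 1.** *(a) For $\gamma\ge1$, Corollary 1 is false if $30\max\{1,\gamma\}$ is replaced by a number smaller than $\gamma/2$. (b) For $n=h=1$ and $\gamma=1/2$, it is false with any constant.*

Theorem 1 itself needs neither proviso.

**Applying Theorem 1 to MLPs, GNNs and PersLay.** The applications and composition lemmas of [4] proceed by supplying $T,S_i,\eta_i,C_1,C_2$ for conditions (1)–(4). Our hypotheses are the same, so any values satisfying them can be inserted into (5) unchanged.

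## 5 Related Works

**PAC-Bayes.** Neyshabur et al. [12] obtained spectrally normalized margin bounds from Gaussian perturbations, and Liao et al. [9] extended the method to GNNs. The general recipe is due to Brilliantov et al. [4]. Our radius $\rho$, the three inequalities we check for it, and the treatment of small $T$ are condensed from their proof. Passing through the margin $\gamma/2$ is standard [2, 12]. Recently, Yi et al. [20] removed the logarithm of the width using anisotropic Gaussians and a different sensitivity condition. Their argument retains the PAC-Bayes lemma of [12].

**Compression and covering.** The closest argument to ours is that of Arora et al. [1, Section 2.2]. They reprove the bound of [12], up to logarithmic factors, by discarding small singular values and rounding the remaining factors. The idea of replacing noise by a deterministic compression in spectral norm comes from their work. Wei and Ma [19, Appendix B.2] give an explicit spectral-norm cover of a Frobenius ball by covering two low-rank factors at separate resolutions. Lemma 2 replaces truncation and rounding by one greedy loop over all layers. The weighted union bound is the classical Occam's razor argument [3, 11].

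**Greedy approximation.** The norm decrement in Lemma 2 is the argument behind perceptron convergence [13] and weak regularity [6, 10], where constant steps appear in [17]. Testing a spectral norm on nets of spheres is a textbook device [18, Chapter 4]. Temlyakov [15, 16] derives entropy bounds from greedy approximation. The covering estimate implicit in Lemma 2 is known: up to constants, it follows from the dual Sudakov inequality [14] and sharp Gaussian norm estimates [5] (see also [7]). Our contribution is to combine these elementary devices into a direct proof of the recipe.

## 6 Conclusion, Broader Implications, and Limitations

The general recipe of [4] follows from a volume count, the expansion of a square, and Hoeffding's inequality. The proof also explains the complexity term: it bounds the description length of a model that agrees with $f_{\mathbf w}$ to within a quarter of the margin.

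We have not optimized constants, and we do not claim that the bound is numerically small for practical networks. The improved width factor is a by-product, and the estimates of [5] should yield it within the PAC-Bayes proof as well. As in [4], stability must hold on the whole input space.

## A Proofs of the greedy lemma and the main theorem

*Proof of Lemma 2.*

**The atoms.** Let $N_p$ be a maximal set of unit vectors in $\mathbb R^p$ with pairwise distances at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|N_p|\le3^p$. By maximality, every unit vector $z$ is within distance $1$ of some $b\in N_p$, which means $\langle b,z\rangle\ge1/2$.

An atom is a tuple with $bc^\top$ in one position $i$, where $b\in N_{p_i}$ and $c\in N_{q_i}$, and zeros elsewhere. There are at most $n9^h$ atoms, each of Euclidean norm $1$.

Given $R\in\mathbb R^{p\times q}$, take a unit vector $z$ with $\|Rz\|_2=\|R\|_2$. Choose $b\in N_p$ with $b^\top Rz\ge\frac12\|R\|_2$, and then $c\in N_q$ with $b^\top Rc\ge\frac12\|R^\top b\|_2\ge\frac14\|R\|_2$. Hence every $\mathbf r\in\mathcal W$ has an atom $\mathbf a$ with $\langle\mathbf r,\mathbf a\rangle\ge\frac14\|\mathbf r\|_{\rm op}$.

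**The greedy loop.** Start from $\mathbf r=\mathbf w$. While $\|\mathbf r\|_{\rm op}>4s$, pick an atom with $\langle\mathbf r,\mathbf a\rangle>s$ and replace $\mathbf r$ by $\mathbf r-s\mathbf a$. Since
$$\|\mathbf r-s\mathbf a\|_2^2=\|\mathbf r\|_2^2-2s\langle\mathbf r,\mathbf a\rangle+s^2<\|\mathbf r\|_2^2-s^2,$$
the loop stops after at most $\|\mathbf w\|_2^2/s^2$ steps. □

*Proof of Theorem 1.*

**Union bound.** For integers $j\ge2$ and $k\ge0$ and each word $(\mathbf a_1,\dots,\mathbf a_k)\in\mathcal A^k$, let $\mathbf v=2^{-j}M(\mathbf a_1+\dots+\mathbf a_k)$. These weights do not depend on the sample, and they need not be admissible. By Lemma 1, the inequality
$$L_{\mathcal D,\gamma/2}(f_{\mathbf v})\le\hat L_{\mathcal S,\gamma/2}(f_{\mathbf v})+\sqrt{\frac{kH+\ln(2^j/\delta)}{2m}} \tag{6}$$
fails with probability at most $\delta2^{-j}e^{-kH}$. Since $|\mathcal A|\le e^H/2$, these probabilities sum to at most $\delta\sum_{j\ge2}2^{-j}\sum_{k\ge0}2^{-k}=\delta$. Fix a sample for which all the inequalities (6) hold, and fix any admissible $\mathbf w$.

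**Choosing the radius.** Put $t=\gamma/(2C_1)$. If $T\le t$, then by (1) every margin of $f_{\mathbf w}$ is at most $\gamma$, so $\hat L_{\mathcal S,\gamma}(f_{\mathbf w})=1$ and (5) holds. Otherwise set $\rho=\bar\eta t/\beta$. Then:

- $\rho\le\eta_iS_i$ for every $i$, because $t<T$ and $\beta\ge T/S_i$;
- $C_2\beta\rho=C_2\bar\eta t\le\gamma/4$, by (4);
- $\rho\le t^{1/n}\le M$, because $\bar\eta\le1$ and (3) gives $\beta\ge T^{1-1/n}\ge t^{1-1/n}$.

**Transferring the bound.** By the third item, there is an integer $j\ge2$ with $s:=2^{-j}M\in(\rho/8,\rho/4]$. Lemma 2 provides $\mathbf v=s(\mathbf a_1+\dots+\mathbf a_k)$ with $k\le\|\mathbf w\|_2^2/s^2$ and $\|\mathbf v-\mathbf w\|_{\rm op}\le\rho$. By the first two items and (2),
$$\sup_x\|f_{\mathbf v}(x)-f_{\mathbf w}(x)\|_2\le C_2\beta\rho\le\gamma/4 .$$
The margins of the two models therefore differ by at most $\gamma/2$ everywhere, so
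$$L_{\mathcal D,0}(f_{\mathbf w})\le L_{\mathcal D,\gamma/2}(f_{\mathbf v}),\qquad\hat L_{\mathcal S,\gamma/2}(f_{\mathbf v})\le\hat L_{\mathcal S,\gamma}(f_{\mathbf w}). \tag{7}$$
Finally, $2^j=M/s$ and $\ln(1/s)\le1/s^2$ give
$$kH+\ln\frac{2^j}\delta\le\frac{1+H\|\mathbf w\|_2^2}{s^2}+\ln\frac M\delta,\qquad\text{where}\quad\frac1s<\frac8\rho=\frac{16C_1\beta}{\bar\eta\gamma}. \tag{8}$$
Substituting (7) and (8) into (6) yields (5). □

## B Proofs of the corollary and the proposition

*Proof of Corollary 1.* For $nh\ge2$ we have $1+H\le4h+\ln n\le7h\ln(nh)$. Hence
$$128\,(1+H\|\mathbf w\|_2^2)\le30^2\max\{1,\|\mathbf w\|_2^2\}\,h\ln(nh).$$
If $\gamma\le1$, then also $\ln(M/\delta)\le\gamma^{-2}\ln\max\{m/\delta,\,m/(\delta C_1)\}$, so the square root in (5) is at most $30\mathcal B_\gamma$. If $\gamma>1$, apply the result at margin $1$ and use $\hat L_{\mathcal S,1}\le\hat L_{\mathcal S,\gamma}$ and $\mathcal B_1=\gamma\mathcal B_\gamma$. □

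*Proof of Proposition 1.* In both examples $K=2$ and $T=S_i=\eta_i=1$.

(a) Take $n=2$, $h=1$, the constant model $f_{\mathbf w}\equiv(2\gamma,0)$, and uniformly random labels. Then $\mathbf w=0$ is admissible with $C_1=2\gamma$ and $C_2=\gamma$, and $L_{\mathcal D,0}(f_{\mathbf w})=1/2$. Let $\delta=2^{-m-1}$. With probability $2^{-m}>\delta$, all sampled labels equal $1$, and then $\hat L_{\mathcal S,\gamma}(f_{\mathbf w})=0$. A valid constant $\kappa$ must therefore satisfy
$$\frac12\le\kappa\,\mathcal B_\gamma=\kappa\sqrt{\frac{16\ln2}m+\frac{\ln(m2^{m+1})}{\gamma^2m}}$$
for every $m$. Letting $m\to\infty$ gives $\kappa\ge\gamma/(2\sqrt{\ln2})>\gamma/2$.

(b) Let $x$ be uniform on $\mathcal X=\{1,\dots,2m\}$, and let the label always be $1$. List all functions $\mathcal X\to\{-1,1\}$ as $g_1,\dots,g_N$. Extend $w\mapsto g_w$ to real $w$ by linear interpolation, keeping it constant on each side of $[1,N]$, and put $f_w=(g_w,0)$. Every $w$ is admissible with $C_1=4$ and $C_2=2$.

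For any sample, some $g_w$ equals $1$ on the sampled inputs and $-1$ elsewhere. This $w$ has $\hat L_{\mathcal S,1/2}(f_w)=0$ and $L_{\mathcal D,0}(f_w)\ge1/2$. However, for $\delta=1/2$ we have $\mathcal B_{1/2}=\sqrt{4\ln(2m)/m}$, which tends to $0$. □
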